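# A sharp threshold for backtracking in conditional gradient sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CGS-ls method of Nazari and Ouyang replaces the Lipschitz constant $L$ of the gradient by a guess $L_0$ and a backtracking linesearch. We determine what this costs when accuracy is measured by the Wolfe gap. We assume that the objective is convex and globally smooth, and that $L_0$ and the diameter estimate are within constant factors of the true values. If $L_0=L$, a gap of $\varepsilon$ is reached with $O(\varepsilon^{-2/3})$ gradient evaluations and $O(\varepsilon^{-4/3})$ linear optimizations. If $L_0\le L/2$, the worst-case numbers are $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-2})$. When the linesearch tolerance is zero and $L/L_0>1$ is bounded away from $1$, the smallest gap in $N$ iterations has worst-case order $1/(N+\delta N^{3/2})$, uniformly in $\delta=\max\{2-L/L_0,0\}$. The same formula governs the gradient norm of FISTA with backtracking on smooth unconstrained problems. The dimension of our examples grows with $N$, and the linesearch rejects no step on them.

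## 1 Introduction

We consider the problem
$$f^*:=\min_{x\in\mathcal X}f(x),$$
where $\mathcal X\subset\mathbb R^n$ is a compact convex set of diameter $D_{\mathcal X}$ and $f$ is convex and $L$-smooth, that is,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n.$$
The norm is Euclidean. Projection-free methods are commonly stopped by the Wolfe gap
$$W(y):=\max_{x\in\mathcal X}\langle\nabla f(y),y-x\rangle\ \ge\ f(y)-f^*.$$
We ask how fast an accelerated method reduces this gap when its stepsize is validated by backtracking.

A planar example shows the difficulty. Let $H(s)=s^2$ for $|s|\le1$ and $H(s)=2|s|-1$ otherwise. The function $f(s,t)=H(s)+H(t)$ has $L=2$. Apply the accelerated iteration with the guess $L_0=1$ and with momentum at its limiting value one:
$$z_{k+1}=2y_k-y_{k-1},\qquad y_{k+1}=z_{k+1}-\nabla f(z_{k+1}).$$
From $y_{k-1}=(1,-1)$ and $y_k=(1,1)$ we obtain $z_{k+1}=(1,3)$ and $y_{k+1}=(-1,1)$. The iterates go around a square forever. Yet every step passes the descent test $f(y_k)\le f(z_k)-\frac12\|\nabla f(z_k)\|^2$. Actual methods use momentum $1-\Theta(1/k)$, which damps such motion. We will compensate for the damping in additional coordinates.

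The conditional gradient sliding (CGS) method of Lan and Zhou [7] attains $f(y)-f^*\le\varepsilon$ with $O(\varepsilon^{-1/2})$ gradient evaluations and $O(\varepsilon^{-1})$ linear optimizations. Nazari and Ouyang [9] obtain the same orders without knowing $L$. Their method, CGS-ls, stops by means of an averaged lower model of $f$. To motivate this choice, they remark that only an $O(\varepsilon^{-1})$ bound on gradient evaluations is available for the Wolfe gap. That is the bound of the plain conditional gradient method [5]. Later adaptive sliding methods [11, 12] also have guarantees for function values, although the experiments in [12] stop by the Wolfe gap.

The unconstrained theory suggests that the exponent $1$ could be lowered to $2/3$. When $L$ is known, the smallest gradient norm of Nesterov's method is $O(N^{-3/2})$. This was conjectured in [13] and proved by Kim and Fessler [6]. Du [2] recently found the exact worst case at the queried points. Li, Shi and Yuan [8] prove the same rate for FISTA with a fixed stepsize below $1/L$. These results do not cover the longer steps that backtracking can accept.

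In this paper we show that the remark in [9] can be improved when $L_0=L$ and cannot be improved when $L_0\le L/2$. In the latter case CGS-ls, stopped by the Wolfe gap, can need as many gradients as the plain conditional gradient bound and quadratically more linear optimizations. For the linesearch with zero tolerance, Theorems 1 and 2 give matching bounds through the transition, which has width $N^{-1/2}$ at $L/L_0=2$. Theorem 3 gives the same result for the backtracking FISTA of Beck and Teboulle [1] on smooth unconstrained problems. Our lower bounds concern these two algorithms. Other schemes reduce gradient norms faster [10].

The examples use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Interpolating a cycle to defeat a momentum method is an idea used by Goujaud, Taylor and Dieuleveut [3] for the heavy-ball method. One of our components is a smoothed maximum of coordinates, as in the lower bounds of Guzmán and Nemirovski [4].

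## 2 The algorithm

We recall CGS-ls with the parameters of [9, Corollary 1], leaving out its termination criterion. Write $B(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

> **Algorithm 1 (CGS-ls).** Choose $x_0=y_0\in\mathcal X$, $L_0>0$, $D>0$ and $\tau\ge0$. At iteration $k$, take the first $L_k$ among $L_{k-1},2L_{k-1},4L_{k-1},\dots$ for which
> $$T_k:=\tfrac{L_k}2\|y_k-z_k\|^2-B(y_k,z_k)\ge-\tfrac\tau2\gamma_k.$$
> Here $\gamma_1=1$, $\Gamma_k:=L_k\gamma_k^3$, and $\gamma_k\in(0,1)$ solves $\Gamma_k=(1-\gamma_k)\Gamma_{k-1}$ for $k\ge2$. With $\eta_k:=L_k\gamma_kD^2/k$, the iterates are
> $$\begin{aligned}z_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1},\\ x_k&=\mathrm{CndG}(\nabla f(z_k),x_{k-1},L_k\gamma_k,\eta_k),\\ y_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_k.\end{aligned}$$
> The procedure $\mathrm{CndG}(g,u,\beta,\eta)$ applies the conditional gradient method with exact linesearch to $\langle g,x\rangle+\frac\beta2\|x-u\|^2$ over $\mathcal X$. It starts at $u$ and returns the first iterate, possibly $u$, whose Wolfe gap for this subproblem is at most $\eta$.

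We make four comments. First, [9] uses the tolerance $\tau=\varepsilon$, while $\tau=0$ gives the classical descent test. In either case $L_0\le L_k\le\max\{2L,L_0\}$, because
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le B(x,y)\le\tfrac L2\|x-y\|^2.\tag{1}$$

Second, we fix $K\ge2$ and assume throughout that
$$1\le L/L_0\le K,\qquad 1/K\le D/D_{\mathcal X}\le K,\qquad\text{and we set}\quad\delta:=\max\{2-L/L_0,0\}.\tag{2}$$
Any valid guess $L_0$ is covered by taking $L=L_0$. The positive constants $c,C$, and those implicit in $O$, $\Theta$ and $\asymp$, depend only on $K$. In the proofs we scale $f$ so that $L_0=1$.

Third, the proof of [9, Corollary 1] shows that $\gamma_k$ is decreasing, $\gamma_k\asymp1/k$ and $\Gamma_k\asymp L_0/k^3$. It uses only that $L_k$ is nondecreasing and $L_k\asymp L_0$. By [7, Theorem 2.2(c)], a call to CndG takes $O(\lceil\beta D_{\mathcal X}^2/\eta\rceil)$ linear optimizations, which is $O(k)$ at iteration $k$. With $g_k:=\nabla f(z_k)$ and $d_k:=y_k-z_k=\gamma_k(x_k-x_{k-1})$, its output satisfies
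$$\langle g_k+L_kd_k,\,x_k-x\rangle\le\eta_k\qquad\forall x\in\mathcal X.\tag{3}$$

Finally, on smooth unconstrained problems, FISTA with backtracking factor two [1] has the same form. It uses $\tau=0$, $\gamma_k^2=(1-\gamma_k)\gamma_{k-1}^2$ and $x_k=x_{k-1}-g_k/(L_k\gamma_k)$.

## 3 Theoretical analysis

This section proves the upper bounds. We scale the space so that $D_{\mathcal X}=1$. Let $x^*$ be an optimal solution, and put
$$\Delta_k:=f(y_k)-f^*,\qquad\rho_k:=\|x_k-x^*\|^2,\qquad B_k:=B(y_{k-1},z_k).$$
The threshold $2$ comes from the last estimate in the following lemma.

**Lemma 1.** *For every $k\ge1$,*
$$\Delta_k+T_k+(1-\gamma_k)B_k\le(1-\gamma_k)\Delta_{k-1}+\tfrac{L_k\gamma_k^2}2(\rho_{k-1}-\rho_k)+\gamma_k\eta_k,\tag{4}$$
$$\gamma_kW(y_k)\le\Delta_{k-1}-\Delta_k+C\gamma_k(\|d_k\|+\eta_k).\tag{5}$$
*If $L\le2$, $L_k=L_{k+1}=1$ and $T_k\ge0$, then also*
$$\|d_{k+1}\|\le\sqrt{1-\delta}\,\|d_k\|+\sqrt{2T_k}+2\sqrt{B_{k+1}}+Ck^{-3/2}.\tag{6}$$

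*Proof.* The definitions give
$$f(y_k)+T_k=(1-\gamma_k)[f(y_{k-1})-B_k]+\gamma_k[f(z_k)+\langle g_k,x_k-z_k\rangle]+\tfrac{L_k}2\|d_k\|^2.$$
By convexity and (3), the second bracket is at most
$$f^*+\eta_k+\tfrac{L_k\gamma_k}2\left(\rho_{k-1}-\rho_k-\|x_k-x_{k-1}\|^2\right).$$
This proves (4).

The vector $q=g_k+L_kd_k$ is within $C\|d_k\|$ of $\nabla f(y_k)$. Hence (3) gives $W(y_k)\le\langle q,y_k-x_k\rangle+\eta_k+C\|d_k\|$. Since $y_k-x_k=(1-\gamma_k)(y_{k-1}-x_k)$ and $\langle q,y_{k-1}-x_k\rangle\ge-\eta_k$, we get
$$W(y_k)\le\langle\nabla f(y_k),y_{k-1}-x_k\rangle+2\eta_k+C\|d_k\|.$$
Now (5) follows from $\gamma_k(y_{k-1}-x_k)=y_{k-1}-y_k$ and convexity.

For (6), add (3) at index $k$ with $x=x_{k+1}$ to (3) at index $k+1$ with $x=x_k$. This gives
$$\|d_{k+1}\|^2\le\langle g_k+d_k-g_{k+1},d_{k+1}\rangle+Ck^{-3}.$$
Put $w=\nabla f(y_k)-g_k$. By (1), $\|g_{k+1}-\nabla f(y_k)\|\le2\sqrt{B_{k+1}}$, so
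$$\|d_{k+1}\|\le\|w-d_k\|+2\sqrt{B_{k+1}}+Ck^{-3/2}.$$
Let $A=B(y_k,z_k)$ and $A'=B(z_k,y_k)$. Then $\langle w,d_k\rangle=A+A'$, and (1) gives $\|w\|^2\le2L\min\{A,A'\}\le2A'+2(L-1)A$. Therefore
$$\|w-d_k\|^2\le\|d_k\|^2-2\delta A=(1-\delta)\|d_k\|^2+2\delta T_k.\qquad\square$$

**Theorem 1.** *Under (2), for every $\tau\ge0$ and $N\ge2$, Algorithm 1 satisfies $\min_{k\le N}W(y_k)\le CLD_{\mathcal X}^2/N$. If $\tau=0$ or $L_0=L$, then*
$$\min_{k\le N}W(y_k)\le\frac{CLD_{\mathcal X}^2}{N(1+\delta\sqrt N)}.$$

*Proof.* Let $I=\{k:N/2<k\le N\}$. Summing (5) over $I$ gives
$$\min_{k\in I}W(y_k)\le C\Big(\Delta_{\lfloor N/2\rfloor}+\frac1{N^2}+\frac1N\sum_{k\in I}\|d_k\|\Big).\tag{7}$$
Next divide (4) by $\Gamma_k$ and sum. Since $1/\gamma_i$ increases and $\rho_i\le1$, summation by parts yields
$$\frac{\Delta_k}{\Gamma_k}+\sum_{i\le k}\frac{T_i+(1-\gamma_i)B_i}{\Gamma_i}\le\frac1{2\gamma_k}+\sum_{i\le k}\frac{D^2}{i\gamma_i}\le Ck.$$
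We always have $\|d_i\|\le\gamma_i$, hence $T_i\ge-C/i^2$. Thus $\Delta_k\le C/k$, and (7) proves the first claim.

If $\tau=0$ or $L_0=L$, then every $T_i$ is nonnegative, and the same inequality gives
$$\Delta_k\le C/k^2,\qquad\sum_{k\in I}(T_k+B_k)\le C/N^2.\tag{8}$$
We may assume $\delta>0$, so that $L_k\in\{1,2\}$. The indices in $I$ with $L_k=1$ form an interval. Summing (6) over it and using (8) and the Cauchy–Schwarz inequality, we obtain
$$(1-\sqrt{1-\delta})\sum_{k\in I,\ L_k=1}\|d_k\|\le C/\sqrt N.$$
For the indices with $L_k=2$, (1) gives $\|d_k\|^2\le2T_k/\delta$. Altogether $\sum_{k\in I}\|d_k\|\le C/(\delta\sqrt N)$. So the right side of (7) is at most $C/(\delta N^{3/2})$, which together with the first claim proves the second. $\square$

## 4 Worst-case instances

We now assume $L/L_0\ge1+1/K$ and construct runs with $L_k\equiv L_0=1$. A $2$-smooth function is $L$-smooth for all $L\ge2$, so we may also assume $L=2-\delta$.

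For both methods $\gamma_k^q=(1-\gamma_k)\gamma_{k-1}^q$, with $q=3$ or $q=2$. Hence $1/\gamma_k-1/\gamma_{k-1}\in[1/3,1]$, and $1/k\le\gamma_k\le3/k$. For $k\ge2$, the momentum $m_k:=\gamma_{k+1}(1/\gamma_k-1)$ satisfies $0<m_k<1$ and $1-m_k\le6/k$.

Fix $2\le k_0\le N$. Start from $x_{k_0-1}=y_{k_0-1}=0$ and take the exact steps $x_k=x_{k-1}-g_k/\gamma_k$. Equivalently,
$$z_{k_0}=0,\qquad y_k=z_k-g_k,\qquad z_{k+1}=y_k+m_k(y_k-y_{k-1}).\tag{9}$$
Then $y_k=-\sum_{i=k_0}^kh_{ik}g_i$ and $z_k=-\sum_{i=k_0}^{k-1}h_{ik}g_i$, where $h_{ik}:=\sum_{t=i}^km_i\cdots m_{t-1}$. With $s=k-i+1$,
$$s(1-6s/i)\le h_{ik}\le\min\{s,i\}.\tag{10}$$
Here $h_{ik}\le1/\gamma_i\le i$ because $y_k$ is a convex combination of the points $x_t$, with weights independent of the gradients.

For triples $P=(p_P,g_P,\phi_P)$ consisting of a point, a gradient and a value, put
$$B(P,Q):=\phi_P-\phi_Q-\langle g_Q,p_P-p_Q\rangle,\qquad S(P,Q):=B(P,Q)-\tfrac1{2L}\|g_P-g_Q\|^2.$$
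The interpolation theorem of [13] states that a finite family of triples comes from a convex $L$-smooth function on $\mathbb R^n$ if and only if $S(P,Q)\ge0$ for all ordered pairs.

A *system* is a family of triples $Z_k=(z_k,g_k,\phi_{Z_k})$ and $Y_k=(y_k,\tilde g_k,\phi_{Y_k})$, for $k_0\le k\le N$, that satisfies (9). Its slack in the descent test is $T_k=\phi_{Z_k}-\phi_{Y_k}-\frac12\|g_k\|^2$. Both $S$ and $T_k$ add under orthogonal sums of systems. *Scaling by $r$* multiplies points and gradients by $r$ and values by $r^2$.

We use three systems. The first two provide slack, and the third spends it on an undamped oscillation. In Lemmas 2–4, $P$ and $Q$ are different triples of the system, in either order. Their indices are $j\le k$, and $l:=k-j+1$.

### 4.1 Three systems

Let $1/\theta=1+1/(2K)$. On coordinates $i=k_0,\dots,N+1$ define
$$\Phi(p):=\max\Big\{-\sum_i\lambda_i(\theta i+p_i)-\tfrac\theta2\|\lambda\|^2:\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
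This function is convex and $(1/\theta)$-smooth, and $-\nabla\Phi(p)$ is the maximizer. Set
$$(\bar y_k)_i=(k-i+1)_+,\quad\bar z_k=\bar y_k-e_k,\quad\lambda^k=-\nabla\Phi(\bar y_k),\quad\psi_k=\Phi(\bar z_k)-\Phi(\bar y_k).$$
The *first system* is defined by (9) and
$$g_k=-\frac{e_k}k,\qquad\tilde g_k=-\sum_i\frac{\lambda^k_i}ie_i,\qquad\phi_{Z_k}=\theta\sum_{i=k}^\infty\frac1{i^2},\qquad\phi_{Y_k}=\phi_{Z_k}-\frac{\psi_k}{k^2}.$$

**Lemma 2.** *The vector $\lambda^k$ is supported in $[k-C,k+1]$, and $\lambda^k_{k+1}\ge c$. The first system satisfies $T_k\ge c/k^2$ and $|S(P,Q)|\le C/j$. Moreover, there is $c_1\in(0,1/3]$, depending only on $K$, such that $S(P,Q)\ge c/j^2$ whenever $l\le c_1j$.*

*Proof.* The maximizer has the form $\theta\lambda_i=(t-\theta(i-k)-p_i)_+$, where $t$ is determined by $\sum_i\lambda_i=1$. Then $\Phi(p)=-\theta k-t+\frac\theta2\|\lambda\|^2$. At $\bar z_k$ we find $t=\theta$ and $\lambda=e_k$.

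At $\bar y_k$ we have
$$\theta\lambda_{k+s}=(t-\theta s)_+\quad(s\ge1),\qquad\theta\lambda_{k-s}=(t-1-(1-\theta)s)_+\quad(s\ge0).$$
The largest entry is $\lambda_{k+1}\le1$, so $t\le2\theta$. This gives the support. Summing the entries gives $\theta\le t-\theta+C(t-1)_+$. Since $\theta\ge4/5$, it follows that $t\ge1+c$ and $\lambda_{k+1}\ge\lambda_k\ge c$. Also $\theta\|\lambda\|^2\le\theta\lambda_{k+1}=t-\theta$, so
$$\psi_k=t-\tfrac\theta2-\tfrac\theta2\|\lambda\|^2\ge t/2.$$
Thus $T_k=(\psi_k-\frac12)/k^2\ge c/k^2$.

Let $\bar B$ and $\bar S$ denote $B$ and $S$ for the corresponding triples of $\Phi$ at the barred points. The gradients just computed are pairwise at distance at least $c$, so $\bar B\ge c$ by (1). The formulas also give $\bar B=(1-\theta)l+O(1)$ if $P$ has the larger index, and $\bar B=\theta l+O(1)$ otherwise. Using (1) again,
$$\bar S\ge\big(1-\tfrac1{\theta L}\big)\bar B\ge cl.$$

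The quantity $S(P,Q)$ involves only coordinates $i\in[j-C,k+1]$. Suppose $l\le j$. Then $j/i=1+O(l/j)$ for these $i$. By (10), each coefficient $h_{ij}$ or $h_{ik}$ that occurs equals its barred counterpart times $1+O(l/j)$, and this counterpart is $O(l)$. Hence
$$j^2S(P,Q)=\bar S+O(l^2/j),$$
which proves the last claim. For arbitrary $l$, the values are $O(1/j)$, the gradients have $\ell_1$ norm $O(1/j)$, and all coordinates $h_{ik}/i$ are at most $1$. So $|S(P,Q)|\le C/j$. $\square$

The *second system* is one-dimensional and handles the pairs with $l>c_1j$. Put $\sigma_k=\sqrt{\gamma_k}/k$ and $g_k=-\sigma_k$. By (9), $z_k<y_k<z_{k+1}$. Let $\varphi'$ interpolate the values $\varphi'(z_k)=-\sigma_k$, $k_0\le k\le N+1$, linearly, and extend it by constants. Normalize $\varphi(z_{N+1})=0$. The system consists of the triples of $\varphi$ at $z_k$ and $y_k$.

**Lemma 3.** *The second system satisfies $T_k\ge0$ and $S(P,Q)\ge0$, and $S(P,Q)\ge c/j$ whenever $l>c_1j$. Also $0\le x_k\le2\sqrt k$, and the values at index $k$ lie in $[0,C/k]$.*

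*Proof.* The sequence $\sigma_k$ decreases and $z_{k+1}-z_k\ge\sigma_k$, so $\varphi$ is convex and $1$-smooth. By (1), $T_k\ge0$ and $S\ge(1-1/L)B\ge0$. We have $x_k=\sum_{i\le k}\sigma_i/\gamma_i\le2\sqrt k$. Therefore
$$z_{k+1}-z_k=\sigma_k+\gamma_{k+1}(x_k-y_k)\le C/\sqrt k,$$
and the values at index $k$ are at most $\sum_{i\ge k}\sigma_i(z_{i+1}-z_i)\le C/k$.

Let $l>c_1j$, and first suppose $j\ge8/c_1$. Put $s=\lfloor c_1j/4\rfloor$. The three points $z_{j+1},z_{j+1+s},z_{j+1+2s}$ lie between $p_P$ and $p_Q$. For $t\in\{j+1,j+1+s\}$, (10) gives
$$z_{t+s}-z_t\ge\sum_{i=t}^{t+s-1}\frac{t+s-i}2\,\sigma_i\ge c\sqrt j.$$
Also $\sigma_t-\sigma_{t+s}\ge\sqrt{\gamma_t}\,\big(\frac1t-\frac1{t+s}\big)\ge cj^{-3/2}$. Now $B(P,Q)$ is the integral of $|\varphi'-\varphi'(p_Q)|$ between the two points. The one of our two subintervals that is farther from $p_Q$ contributes at least $c/j$.

If $j<8/c_1$, the segment between the points contains $[z_j,y_j]$ or $[y_j,z_{j+1}]$. The lengths of these intervals and the slope of $\varphi'$ on them are positive. They depend only on $(q,k_0,j)$, which ranges over a finite set determined by $K$. Hence $B(P,Q)\ge c$. $\square$

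The third system modifies the square orbit of the introduction so that each step enters a new coordinate. Let $\nu=\frac12\min\{\delta,\frac18\}$. Choose $\alpha\ge\alpha'>0$ with $\alpha^2+\alpha'^2=2$ and $\alpha\alpha'=1-\nu$. In a new space put
$$v_k=\alpha e_k+\alpha'e_{k-1},\qquad G_k=v_k-v_{k+1},\qquad\hat y_k=\sum_{k_0<i\le k}v_i.$$
For $k\ge k_0$ define the model triples
$$\hat Y_k=(\hat y_k,\,(1-2\nu)G_k,\,0),\qquad\hat Z_{k+1}=(\hat y_k+v_k,\,G_k,\,1+\nu).$$
These follow the accelerated iteration with momentum one. To obtain the *third system*, keep the triples $\hat Y_k$, give each $Z_k$ the value $1+\nu$, and let (9) determine $z_k$ and $g_k$. Then scale by
$$r:=\frac a{k_0+\sqrt N+\delta N},\qquad 0<a\le1.\tag{11}$$

**Lemma 4.** *The third system satisfies $S(P,Q)\ge-Ca^2/j^2$ and $T_k\ge-Ca^2/k^2$, with $C$ independent of $a$.*

*Proof.* We first show that the model triples satisfy $S\ge-C\delta^2$. For $i=t-1,t,t+1,t+2$, the product $\langle G_t,v_i\rangle$ equals
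$$1-\nu,\qquad1+\nu,\qquad-1-\nu,\qquad-1+\nu,$$
and it vanishes otherwise. Thus $\langle G_t,G_i\rangle$ equals $2+2\nu$, $-2\nu$, $-1+\nu$, $0$ for $|i-t|=0,1,2,\ge3$. Likewise $\pi:=\langle G_t,\hat y_t-\hat y_i\rangle$ equals $0$, $1+\nu$, $2$ for $|i-t|=0,1,\ge2$. For $P\in\{\hat Y_i,\hat Z_{i+1}\}$ we have
$$B(P,\hat Z_{t+1})=\pi+\phi_P-\langle G_t,p_P-\hat y_i\rangle\ge\pi,$$
$$B(P,\hat Y_t)=(1-2\nu)B(P,\hat Z_{t+1})+2\nu\phi_P.$$
In particular $B\ge0$. As the gradients are bounded, this settles the case $\delta>1/8$.

Otherwise $2L=4-4\nu$ and $\nu\le1/16$. Let $Q\in\{\hat Y_t,\hat Z_{t+1}\}$. The formulas above give the following bounds.

| Pair | Lower bound on $B(P,Q)$ | Upper bound on $\lVert g_P-g_Q\rVert^2$ |
|---|---|---|
| $i=t$ | $0$ | $9\nu^2$ |
| $\lvert i-t\rvert=1$, two $\hat Z$'s | $1+3\nu$ | $4+8\nu$ |
| $\lvert i-t\rvert=1$, one of each | $1+\nu$ | $4$ |
| $\lvert i-t\rvert=1$, two $\hat Y$'s | $1-\nu-2\nu^2$ | $4-8\nu$ |
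| $\lvert i-t\rvert\ge2$ | $2-4\nu$ | $6+2\nu$ |

In every row $(4-4\nu)B-\|g_P-g_Q\|^2\ge-12\nu^2$, as required. The model's slack in the descent test is $1+\nu-\frac12\|G_k\|^2=0$.

Now consider the system before scaling. All points and gradients have bounded coordinates, and each gradient has at most three nonzero coordinates. So $S$ and $T_k$ are always $O(1)$. For $k\ge k_0+2$, the point and the gradient of $Z_k$ both differ from those of $\hat Z_k$ by $-(1-m_{k-1})v_{k-1}$, which is $O(1/k)$. After scaling we therefore have
$$S(P,Q)\ge-Cr^2\big(\delta^2+1/j+\mathbf 1_{\{j\le k_0+1\}}\big)\ge-Ca^2/j^2$$
by (11). The same argument bounds $T_k$. $\square$

**Lemma 5.** *There is a system with all $S(P,Q)\ge0$ and all $T_k\ge0$ that has the following properties, where $r$ is given by (11) and $a$ depends only on $K$.*

*(i) $\|x_k\|\le C\sqrt N$ and $\|g_k\|\asymp\|\tilde g_k\|\asymp1/k+r$.*

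*(ii) The unit vectors $u_k:=-g_k/\|g_k\|$ satisfy $\langle u_j,u_k\rangle\le1-c$ for $j\ne k$, and $\langle-\tilde g_k,u_{k+1}\rangle\ge c\|\tilde g_k\|$ for $k<N$.*

*(iii) The quantity $k\|g_k\|/\gamma_k$ is smallest at $k=k_0$.*

*Proof.* Take the orthogonal sum of the three systems, with the second scaled by a large constant $M$. By Lemmas 2 and 3, the first two together have $S\ge c/j^2$ and $T_k\ge c/k^2$. By Lemma 4, a small $a$ keeps both quantities nonnegative.

The three components of $x_k$ have norms at most $\sqrt N$, $2M\sqrt N$ and $CrN$. For the last one, use $x_k=y_{k-1}+(y_k-y_{k-1})/\gamma_k$. The upper bounds on the gradients and the lower bound on $\|\tilde g_k\|$ follow from the definitions.

For $k>k_0$, the vector $g_k$ has entries $-1/k$ and $-\alpha r$ in two coordinates where all earlier $g_j$ vanish. Together with $r\le1/k_0$, this completes (i) and proves the first part of (ii). The three systems contribute at least $c/k^2$, $0$ and $(1-2\nu)r^2$ to $\langle\tilde g_k,g_{k+1}\rangle$, which proves the second part.

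Finally, the first two components of $kg_k/\gamma_k$ have the increasing norms $1/\gamma_k$ and $M/\sqrt{\gamma_k}$, and the third vanishes at $k_0$. This gives (iii). $\square$

### 4.2 Lower bounds

It remains to find a feasible set on which the inexact procedure CndG reproduces this run.

**Theorem 2.** *Prescribe $L,L_0,D,D_{\mathcal X}$ satisfying (2) and $L/L_0\ge1+1/K$. For every $N\ge C$ there are a polytope $\mathcal X$ of diameter $D_{\mathcal X}$, a convex $L$-smooth $f$ and a point $y_0\in\mathcal X$ such that, for every $\tau\ge0$, Algorithm 1 rejects no trial in its first $N$ iterations and*
$$\min\{W(y_k),W(z_k)\}\ge\frac{cLD_{\mathcal X}^2}{N(1+\delta\sqrt N)}\qquad(1\le k\le N).$$
*If $L_0\le L/2$, the instance can be chosen so that these iterations also perform at least $cN^2$ linear optimizations.*

*Proof.* By rescaling, only the ratio $D/D_{\mathcal X}$ has to be matched. It suffices to prove the claims for $k<N$ and then increase $N$ by one. Let $f$ interpolate the system of Lemma 5 with $q=3$. We extend $f$ to be independent of every coordinate added below.

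*The polytope.* Put $\Lambda=C_1\sqrt N$, $k_0=\lceil C_2\sqrt N\rceil$ and
$$p_k=x_{k-1}+\Lambda u_k,\qquad U_k=\|x_k-x_{k-1}\|,\qquad\mathcal X=\operatorname{conv}\{0,\ \xi e,\ p_{k_0},\dots,p_N\},$$
where $e$ is a new unit coordinate vector. The constants in Lemma 5 do not depend on $k_0$. We can therefore fix $C_1$, independently of $C_2$, so large that every listed point $v\ne p_k$ satisfies
$$\langle u_k,v-x_k\rangle\le(1-c)\Lambda+C\sqrt N<\Lambda-3U_k,\tag{12}$$
and so that
$$\langle g_k,z_k-p_k\rangle\ge c\Lambda\|g_k\|,\qquad\langle\tilde g_k,y_k-p_{k+1}\rangle\ge c\Lambda\|\tilde g_k\|.\tag{13}$$
Since $\langle u_k,p_k-x_k\rangle=\Lambda-U_k$, the point $p_k$ is the unique minimizer of $\langle g_k,\cdot\rangle$ over $\mathcal X$.

Define
$$D^2=\Lambda\|g_{k_0}\|\,(k_0-1)/\gamma_{k_0-1}\asymp\Lambda k_0.$$
For $\xi=0$ the diameter is at most $C\Lambda$. Fix $C_2$ so large that $D$ exceeds $K$ times this bound. Then increase $\xi$ until $D/D_{\mathcal X}$ has the prescribed value. Now $D^2\asymp D_{\mathcal X}^2\asymp N$, and $k_0<N/2$ for large $N$.

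*The run.* Start at $y_0=0$. For $k<k_0$ the initial gap in CndG is $\Lambda\|g_{k_0}\|=\eta_{k_0-1}\le\eta_k$, so the iterates stay at $0$.

For $k\ge k_0$, argue by induction. Up to a constant, the subproblem objective is $\frac{\gamma_k}2\|x-x_k\|^2$. Its initial gap is $\Lambda\|g_k\|$, which exceeds $\eta_k$ by Lemma 5(iii). The oracle returns $p_k$, and the exact linesearch lands on $x_k$, where the gap is zero. The trial is accepted because $T_k\ge0$. Thus the algorithm follows the system.

By (13), all the Wolfe gaps in question are at least $c\sqrt N\,r\ge c/(1+\delta\sqrt N)$. This is the first claim.

*Long inner loops.* Let $\delta=0$. For $k>N/2$ we have $U:=U_k\ge crk\ge c\sqrt N$ and $D^2/k\le C$. Hence we can choose an integer $s\ge cN$ with $U^2/(5(s+1))>D^2/k$. For each such $k$, introduce its own new orthonormal vectors $b_0,\dots,b_s$. Replace $p_k$ by the points
$$\begin{aligned}w_{-1}&=p_k+\Lambda b_0,&\qquad w_0&=x_k+(\Lambda-2U)u_k+\tfrac U2b_0,\\ w_i&=x_k+\tfrac U2b_i-\zeta^ib_0\quad(1\le i\le s),& w_{s+1}&=x_k-\zeta^{s+1}E_s.\end{aligned}$$
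Here $\zeta>0$ is small, $E_0=\frac U2b_0$, and $E_i$ is the point of least norm on the segment $[E_{i-1},w_i-x_k]$. Then $E_i$ lies in the span of $b_0,\dots,b_i$, and
$$E_i\to\frac U{2(i+1)}(b_0+\dots+b_i)\qquad\text{as }\zeta\to0.$$

Estimate (12) still holds for all points not attached to iteration $k$, and (13) holds with $w_{-1}$ in place of the point it replaces. The diameter for $\xi=0$ is still at most $C\Lambda$. So $C_1,C_2,\xi$ can be chosen as before.

At an inner iterate $x_k+E$, the oracle minimizes $\langle E,v-x_k\rangle$. Initially $E=-Uu_k$. The oracle returns $w_{-1}$, and the linesearch gives $E=\frac U2(b_0-u_k)$. By (12) the next answer is $w_0$, and the linesearch gives $E=E_0$.

At $E=E_i$, for small $\zeta$, the oracle's objective is:

- zero at all points not attached to iteration $k$;
- positive at $w_{-1},\dots,w_i$;
- negative and of exact order $\zeta^t$ at $w_t$, for $t>i$.

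So the answer is $w_{i+1}$. The procedure does not stop at $E_i$, because its gap is at least $\gamma_k\|E_i\|^2>\eta_k$. The linesearch toward $w_{s+1}$ finally lands exactly on $x_k$. The outer iterates are unchanged, and each iteration $k>N/2$ performs more than $s$ linear optimizations. $\square$

**Corollary 1.** *Assume (2), and stop Algorithm 1 when $W(y_k)\le\varepsilon$. For large $\kappa:=LD_{\mathcal X}^2/\varepsilon$, the worst-case costs are as follows.*

*(a) If $L_0=L$, then for every $\tau\ge0$ they are $O(\kappa^{2/3})$ gradient evaluations and $O(\kappa^{4/3})$ linear optimizations.*

*(b) If $1+1/K\le L/L_0<2$ and $\tau=0$, the number of gradient evaluations is $\Theta(\min\{\kappa,(\kappa/\delta)^{2/3}\})$.*

*(c) If $L/L_0\ge2$, then for every $\tau\ge0$ they are $\Theta(\kappa)$ gradient evaluations and $\Theta(\kappa^2)$ linear optimizations.*

*Proof.* At most $\log_2(2K)$ trials are rejected, and evaluating $W(y_k)$ takes one gradient and one linear optimization. Thus $N$ iterations cost $O(N)$ gradients and $O(N^2)$ linear optimizations. Apply Theorems 1 and 2. $\square$

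The same system gives the worst case of FISTA.

**Theorem 3.** *Let $1+1/K\le L/L_0\le K$ and $N\ge2$. Run FISTA with backtracking factor two on a convex $L$-smooth function that has a minimizer within distance $R$ of $y_0$. The supremum of $\min_{k\le N}\|\nabla f(y_k)\|$ over all such functions and all dimensions is*
$$\Theta\Big(\frac{LR}{N(1+\delta\sqrt N)}\Big).$$

*Proof.* For the upper bound, scale so that $4R=1$. Since $g_k+L_kd_k=0$, (4) holds with $\eta_k=0$. Dividing by $L_k\gamma_k^2$ and summing gives
$$\frac{\Delta_k}{L_k\gamma_k^2}+\frac{\rho_k}2+\sum_{i\le k}\frac{T_i+(1-\gamma_i)B_i}{L_i\gamma_i^2}\le\frac{R^2}2.$$
Thus (8) holds, and all iterates stay within $R$ of $x^*$. Let $\mathcal X$ be the ball of radius $2R$ about $x^*$, so that $W(y_k)\ge R\|\nabla f(y_k)\|$. Lemma 1 and the rest of the proof of Theorem 1 apply unchanged.

For the lower bound, take the system of Lemma 5 with $q=2$ and $k_0=2$. We add two triples, a minimizer and a starting point. By construction, a triple $P$ of index $k$ satisfies
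$$|\phi_P|+\|g_P\|^2+|\langle g_P,p_P\rangle|\le C/k.\tag{14}$$
Also $|\langle g_N,p_P\rangle|+|\langle g_N,g_P\rangle|\le C/N$ in each of the three systems. Hence the inequalities $S(P,Z_N)\ge0$ imply
$$\phi_*:=\min_P\big(\phi_P-\tfrac1{2L}\|g_P\|^2\big)\ge-C/N.$$

Let $x^*$ equal a constant $M'$ on every coordinate of the first system and zero elsewhere. Put $P_*=(x^*,0,\phi_*)$. Then $S(P,P_*)\ge0$ by the definition of $\phi_*$. By (14), $S(P_*,P)\ge M'/(k+1)-C/k$, which is nonnegative for large $M'$.

Next add $Z_1=(\Lambda e,\ \Lambda e,\ \phi_{Z_2}+\Lambda^2/2)$, where $e$ is a new unit coordinate vector. For every other triple $P$, both $S(Z_1,P)$ and $S(P,Z_1)$ equal $\frac{\Lambda^2}2(1-1/L)+O(1)$. They are nonnegative for a large constant $\Lambda$.

Interpolate all the triples and start at $y_0=\Lambda e$. The first step is accepted and gives $x_1=y_1=0$. From then on FISTA follows the system. We have $\|y_0-x^*\|\le C\sqrt N$, while every gradient has norm at least $cr\ge c/(\sqrt N+\delta N)$. Rescaling completes the proof. $\square$

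Our last example shows that the hypothesis $\tau=0$ in Corollary 1(b) cannot be dropped.

**Proposition 1.** *Fix $L_0=1$, $4/3<L\le2$, $D>0$ and $\mathcal X=[-\frac12,\frac12]$. For all sufficiently small $\varepsilon$ there are a convex $L$-smooth $f$ and $y_0\in\mathcal X$ such that Algorithm 1 with $\tau=\varepsilon$ has $W(y_k)>\varepsilon$ for all $k\le1/(324\varepsilon)$.*

*Proof.* Put $G=3\varepsilon$, $y_0=G/(L-1)\in[G,3G)$ and
$$f'(x)=x+\operatorname{sign}(x)\min\{(L-1)|x|,G\}.$$
Then $W(y)>\varepsilon$ whenever $|y|\ge G$. The method stays at $y_0$ until the first $k_0$ with $\eta_{k_0}<W(y_0)=(y_0+G)(\frac12+y_0)$. Note that $k_0\to\infty$ as $\varepsilon\to0$.

For $k_0\le k\le1/(324\varepsilon)$ we argue by induction. Suppose that $y_0\le|z_k|\le5G$, that $z_k$ has the sign of $y_{k-1}$, and that CndG does not stop at once. The unconstrained step gives $y_k=-G\operatorname{sign}(z_k)$ and $|x_k|\le7Gk\le\frac12$, so CndG computes it exactly. It is accepted, since $-T_k\le\frac12(6G)^2\le\varepsilon\gamma_k/2$.

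Both $x_k$ and $z_{k+1}$ now have the sign of $y_k$, and $(1+2m_k)G\le|z_{k+1}|\le5G$. The next initial gap in CndG is at least $(1+m_k)G$. For small $\varepsilon$, $m_k$ is so close to $1$ that $(1+2m_k)G\ge y_0$ and $(1+m_k)G>W(y_0)>\eta_{k+1}$. This closes the induction. $\square$

We end with three remarks. First, Corollary 1(c) shows that the choice of termination criterion in [9] matters. On the same instances, their criterion stops after $O(\sqrt\kappa)$ gradient evaluations and $O(\kappa)$ linear optimizations. Replacing it by the Wolfe gap squares both bounds.

Second, the loss at $L/L_0=2$ can be avoided by the stricter test $B(y_k,z_k)\le\frac{L_k}4\|d_k\|^2$. Then $L_k\le4L$ and $T_k\ge\frac{L_0}4\|d_k\|^2$, so (7) and (8) give the rate $N^{-3/2}$ throughout the range (2).

Finally, our lower bounds require $L/L_0$ to be bounded away from $1$. We have not shown that the exponents in Corollary 1(a) are sharp.
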